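# A Short Proof of the Regret Reduction from Correlated Auxiliary Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma, Dai, Shu and Low (2023) state that auxiliary feedback having correlation $\rho$ with the reward reduces the instantaneous regret bound of a parameterized bandit algorithm by a factor of order $(1-\rho^2)^{1/2}$. We show that this guarantee, read with the variance estimate its proof specifies, cannot be met in every round by any learner. We then prove a corrected version with the same confidence level and reduction factor, for both known and estimated auxiliary functions. The learner replays its previous action in a sparse set of rounds and learns the control variate coefficient from the differences between replays. Conditioning on these differences turns the problem into an ordinary bandit problem with smaller noise. The only other ingredient is one least squares calculation.

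## 1 Introduction

In a parameterized bandit problem, a learner uses noisy rewards to find the maximizer of an unknown function. Optimistic algorithms do this for linear (Abbasi-Yadkori et al., 2011), generalized linear (Li et al., 2017) and kernel models (Chowdhury and Gopalan, 2017), and their regret bounds grow with the noise level. Often a second measurement arrives with the reward and explains part of its noise. A late delivery, for instance, explains part of a poor restaurant rating.

Verma, Dai, Shu and Low (2023), henceforth VDSL, call such a measurement *auxiliary feedback*. They subtract a fitted multiple of it from each reward to form a *hybrid reward*. Their main result is their Theorem 4, whose linear case is their Theorem 2. It says that the variance of hybrid rewards can replace the reward variance in the regret bound.

Their argument adapts results on exact and approximate control variates and then substitutes the new variance into a martingale confidence bound. This last step is not justified. The coefficient is fitted to the rewards it corrects, so the corrected noise need not be a martingale difference sequence. This leads to our question:

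***Can the coefficient be learned from the same rounds and still be treated as a constant?***

It can, if the learner occasionally plays an action twice. The difference of the two observations does not involve the unknown function, and under Gaussian noise it is independent of their sum. We fit the coefficient from differences, while the usual reward estimators see only sums. After conditioning on all differences at once, the original confidence bound applies unchanged (Lemma 2). The regret bounds follow in a few lines (Theorems 1 and 2), without any result from control variate theory.

**What is and is not proved.** We prove a corrected theorem for a modified algorithm, not the published statement verbatim. The main change is that a replay round inherits the bound of the round in which its action was chosen. Proposition 1 shows that no learner can have VDSL's variance estimate and also their bound in every round. Section 5 lists the remaining differences.

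### 1.1 Related work

**Auxiliary Feedback:** The model, the hybrid reward and the target theorem are due to VDSL. Finite action sets are treated by Verma and Hanawal (2021), Ji et al. (2025) and Verma et al. (2026). The closest later analysis we know is by Huang et al. (2026), for kernel bandits with one auxiliary output whose mean is learned offline. They need no replays. Instead, they prove concentration of the coefficient, freeze it after an initial phase, and use a confidence bound that is uniform over a range of coefficients. Our proof needs none of these steps.

**Control Variates:** The variance inflation caused by an estimated coefficient is classical (Lavenberg et al., 1982). So is making the coefficient independent of the data it corrects (Nelson, 1990). The chi-squared representation behind Lemma 1 is known from regression with Gaussian covariates (Breiman and Freedman, 1983; Leeb, 2008), and we reprove it. The sampling strategies in Section 4 come from Gorodetsky et al. (2020).

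**Replication:** Repeated evaluations are used to estimate noise levels in Bayesian optimization (Makarova et al., 2021; Dai et al., 2023). The independence of a Gaussian sample's sum and contrasts goes back to Helmert. We use it to justify correcting an entire adaptive history with the latest coefficient.

## 2 Problem setting

In round $t$, the learner chooses $x_t$ from a fixed set $\mathcal X\subset\mathbb R^d$ and observes
$$y_t=f(x_t)+\varepsilon_t,\qquad w_t=g(x_t)+\varepsilon^w_t,$$
where $w_t$ is a row vector of $q$ auxiliary values. The vectors $(\varepsilon_t,\varepsilon_t^w)$ are i.i.d., centered and jointly Gaussian. The variance $\sigma^2$ of $\varepsilon_t$ is known. The invertible covariance matrix $\Sigma$ of $\varepsilon^w_t$ and the column vector $\gamma=\operatorname{Cov}(\varepsilon^w_t,\varepsilon_t)$ are unknown. The squared multiple correlation coefficient is $\rho^2=\gamma^\top\Sigma^{-1}\gamma/\sigma^2$.

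The instantaneous regret is $r_t=f(x^\star)-f(x_t)$, where $x^\star$ maximizes $f$. We write $\Delta=\sup f-\inf f$ and fix $\delta\in(0,1)$. All maxima are assumed to be attained, and ties are broken by a fixed rule.

## 3 Known auxiliary feedback functions

Suppose first that $g$ is known, so the learner observes $u_s=w_s-g(x_s)$. For a fixed $b\in\mathbb R^q$, the hybrid reward $y_s-u_sb$ equals $f(x_s)$ plus centered Gaussian noise of variance
$$v(b)=\operatorname{Var}(\varepsilon_s-u_sb).$$

### 3.1 Blocks and contrasts

Divide the rounds in advance into consecutive blocks, in each of which a single action is played.

- The first block has $q+3$ rounds.
- The next $q$ blocks have two rounds each.
- Every later block has one or two rounds. Infinitely many have two, but these may be as sparse as desired.

Let $t'$ be the first round of the block containing $t$. Thus $t'=t$, except in $2q+2$ early rounds and an arbitrarily sparse set of later ones.

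The *contrasts* of values $p_1,\dots,p_m$ observed in a block are
$$\frac{p_1+\dots+p_j-jp_{j+1}}{\sqrt{j(j+1)}},\qquad j=1,\dots,m-1.$$
Together with $(p_1+\dots+p_m)/\sqrt m$, they form an orthogonal transformation of the values. Hence, for i.i.d. centered Gaussian vectors, the contrasts are i.i.d. with the same law and are independent of the sum. Constants cancel in a contrast, so the contrasts of $(y,w)$ are those of the noise.

### 3.2 Auxiliary feedback as control variates

For $t>q+3$, the blocks before $t'$ supply a deterministic number $n\ge q+2$ of contrasts. Stack those of $y$ in $Y\in\mathbb R^n$ and those of $u$ in $W\in\mathbb R^{n\times q}$. Define
$$\hat\beta_t=(W^\top W)^{-1}W^\top Y,\qquad s_t^2=\frac{\|Y-W\hat\beta_t\|^2}{n-q},\qquad \bar\nu_t=c_n\varphi_ns_t^2,\tag{1}$$
where $\varphi_n=1+\frac q{n-q-1}$. The quantile $c_n$ is the smallest $c\ge1$ such that
$$\mathbb P(1+A/B>c\,\varphi_nQ)\le\delta,$$
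for independent $A\sim\chi^2_q$, $B\sim\chi^2_{n-q+1}$ and $Q\sim\chi^2_{n-q}/(n-q)$.

The vector $\hat\beta_t$ is VDSL's joint least squares coefficient when $f$ is given a free value on each block. The first lemma shows that $\bar\nu_t$ bounds the variance this coefficient achieves.

**Lemma 1.** *For $t>q+3$, we have $v(\hat\beta_t)\le\bar\nu_t$ with probability at least $1-\delta$, and $\mathbb E[\bar\nu_t]=c_n\varphi_n(1-\rho^2)\sigma^2$. Moreover, $c_n\le3/\delta$, and $c_n\to1$ as $n\to\infty$.*

All proofs are in the supplementary material. For $t\le q+3$, set $\bar\nu_t=\sigma^2$. Following VDSL, the learner uses the fitted coefficient only when it promises a gain:
$$b_t=\begin{cases}\hat\beta_t&\text{if }\bar\nu_t<\sigma^2,\\0&\text{otherwise,}\end{cases}\qquad\sigma_t^2=\min(\sigma^2,\bar\nu_t).\tag{2}$$
The next lemma handles the dependence of $b_t$ on the history.

**Lemma 2.** *Fix $t$, and let each block's action be any function of earlier observations. Let $D$ collect all noise contrasts before $t'$. On an enlarged probability space, there are a filtration $(\mathcal F_s)$ with $\mathcal F_0$ generated by $D$ and an adapted sequence $(\xi_s)_{s<t'}$ such that:*

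1. *$b_t$ is $\mathcal F_0$-measurable and $x_s$ is $\mathcal F_{s-1}$-measurable;*
2. *given $\mathcal F_{s-1}$, the law of $\xi_s$ is $\mathcal N(0,v(b_t))$;*
3. *the sequences $y_s-u_sb_t$ and $f(x_s)+\xi_s$ have the same sum over each block before $t'$.*

An estimator that sees only block sums therefore cannot distinguish hybrid rewards from ordinary rewards of variance $v(b_t)$.

### 3.3 Linear bandits with known auxiliary feedback functions

Let $f(x)=x^\top\theta^\star$, with $\|\theta^\star\|\le S$ and $\|x\|\le L$ on $\mathcal X$. For $\lambda>0$, put
$$\overline V_t=\lambda I+\sum_{s<t}x_sx_s^\top,\qquad\alpha_t=\sqrt{\max(d,2)\log\frac{1+tL^2/\lambda}{\delta}}.$$

> **OFUL-RAF** (OFUL with replays and auxiliary feedback). In the first round $t$ of each block:
>
> 1. Compute $b_t$ and $\sigma_t$ from (2).
> 2. Recompute $z_s=y_s-u_sb_t$ for all $s<t$, and set $\hat\theta_t=\overline V_t^{-1}\sum_{s<t}x_sz_s$.
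> 3. Throughout the block, play the maximizer of $x^\top\hat\theta_t+(\sigma_t\alpha_t+\lambda^{1/2}S)\|x\|_{\overline V_t^{-1}}$.

**Theorem 1.** *For each $t$, with probability at least $1-2\delta$, OFUL-RAF satisfies*
$$r_t\le2\left(\sqrt{\min(\sigma^2,\bar\nu_t)}\,\alpha_t+\lambda^{1/2}S\right)\|x_t\|_{\overline V_{t'}^{-1}}.$$
*For $t>q+3$,*
$$\mathbb E[r_t]\le2\left(C_t\sqrt{\frac{(t-3)(1-\rho^2)}{t-q-3}}\;\sigma\alpha_t+\lambda^{1/2}S\right)\left(\mathbb E\|x_t\|^2_{\overline V_{t'}^{-1}}\right)^{1/2}+2\delta\Delta,$$
*where $C_t$ is deterministic, $C_t^2\le6/\delta$, and $C_t\to1$.*

This is a special case of Theorem 2 below. VDSL's proof has an analogous quantile constant $C_t\to1$, which their $\widetilde O$ notation hides.

## 4 Estimated auxiliary feedback functions

### 4.1 Sampling strategies

When $g$ is unknown, the learner takes $k_i\ge2$ samples of the $i$-th auxiliary value at the played action in each round. One of them is $w_{s,i}$, and the others come from fresh draws. Under *Independent Samples* (IS), each coordinate has its own fresh draws. Under *Multi-Fidelity* (MF), coordinate $i$ uses the first $k_i-1$ draws of a common sequence. We write KF for the case of known functions.

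Let $u_{s,i}$ be $w_{s,i}$ minus the average of its $k_i$ samples. The function $g$ cancels, so $u_s$ is again a fixed linear function of the Gaussian noise drawn in round $s$. If the $i$-th and $j$-th averages share $k_{ij}$ draws, then
$$\operatorname{Cov}(u_{s,i},u_{s,j})=\Big(1-\frac1{k_i}-\frac1{k_j}+\frac{k_{ij}}{k_ik_j}\Big)\Sigma_{ij},\qquad\operatorname{Cov}(u_{s,i},\varepsilon_s)=\Big(1-\frac1{k_i}\Big)\gamma_i.\tag{3}$$
The factor in the first formula is the entry of VDSL's matrix $F_e$, with their sampling ratios equal to $k_i$. Their coefficient $\rho_e$ for strategy $e$ therefore satisfies $\min_bv(b)=(1-\rho_e^2)\sigma^2$.

For MF with all $k_i=k$, put $a=1-1/k$ and form $W$ from the contrasts of $w$. In every other case, put $a=1$ and use the contrasts of $u$ as before. Keep (1) and (2), except that now
$$\bar\nu_t=c_n\big((1-a)\sigma^2+a\varphi_ns_t^2\big).$$

**Lemma 3.** *For $e\in\{\mathrm{KF},\mathrm{IS},\mathrm{MF}\}$ and $t>q+3$, we have $v(\hat\beta_t)\le\bar\nu_t$ with probability at least $1-\delta$, and*
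$$\mathbb E[\bar\nu_t]\le c_n\Big(1+\frac{aq}{n-q-1}\Big)(1-\rho_e^2)\sigma^2.$$

Lemma 2 holds for all three strategies, with a single proof.

### 4.2 Parameterized bandits with estimated auxiliary feedback functions

VDSL call an algorithm *Auxiliary Feedback Compatible* (AFC) if it tolerates correlated rewards and has confidence width $\sigma h+l$. Their first requirement is informal, so we use the following precise version.

**Definition 1 (AFC bandit algorithm).** An algorithm $\mathfrak A$ maps a history $\mathcal O_t=(x_s,z_s)_{s<t}$ to an estimate $f^{\mathfrak A}(\cdot,\mathcal O_t)$ and nonnegative functions $h(\cdot,\mathcal O_t)$ and $l(\cdot,\mathcal O_t)$. It is AFC if:

(i) These outputs depend on the rewards at a common action only through their sum.

(ii) Whenever the actions are predictable and the errors $z_s-f(x_s)$ are adapted and conditionally $\mathcal N(0,v)$ for a constant $v$, then for each $t$, with probability at least $1-\delta$,
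$$|f^{\mathfrak A}(x,\mathcal O_t)-f(x)|\le\sqrt v\,h(x,\mathcal O_t)+l(x,\mathcal O_t)\quad\text{for all }x\in\mathcal X.$$

Ridge, generalized linear and kernel ridge estimators satisfy (i), because rewards enter only through $\sum_sz_s\phi(x_s)$ for a feature map $\phi$. These are all the estimators in VDSL's Table 1. Condition (ii) is the algorithm's usual guarantee without auxiliary feedback.

The algorithm $\mathfrak A$-RAF runs as follows. In the first round $t$ of each block, it forms $\mathcal O_t$ from the hybrid rewards $z_s=y_s-u_sb_t$. Throughout the block, it plays the maximizer of
$$U_t(x)=f^{\mathfrak A}(x,\mathcal O_t)+\sigma_th(x,\mathcal O_t)+l(x,\mathcal O_t).$$

**Theorem 2.** *Let $\mathfrak A$ be AFC and $e\in\{\mathrm{KF},\mathrm{IS},\mathrm{MF}\}$. Write $h_t=h(x_t,\mathcal O_{t'})$ and $l_t=l(x_t,\mathcal O_{t'})$. For each $t$, with probability at least $1-2\delta$, $\mathfrak A$-RAF satisfies*
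$$r_t\le2\big(\min(\sigma,\bar\nu_t^{1/2})\,h_t+l_t\big).\tag{4}$$
*For $t>q+3$, let $\Phi_t=\dfrac{t-(1-a)q-3}{t-q-3}$. Then $\mathbb E[\bar\nu_t]\le C_t^2\Phi_t(1-\rho_e^2)\sigma^2$ and*
$$\mathbb E[r_t]\le C_t\sqrt{\Phi_t(1-\rho_e^2)}\cdot2\sigma\big(\mathbb E[h_t^2]\big)^{1/2}+2\,\mathbb E[l_t]+2\delta\Delta,\tag{5}$$
*where $C_t$ is deterministic, $C_t^2\le2c_n\le6/\delta$, and $C_t\to1$.*

*Remark 1.* The later replays serve only to make $C_t\to1$. Without them, every other claim still holds, and $t'=t$ for all $t>3q+3$.

## 5 Comparison with the published statement

**Replay rounds:** VDSL claim their high-probability bound with $\overline V_t$ in every round. Their variance bound is a constant multiple of an estimator whose mean they state to be proportional to $1-\rho^2$. This is the source of their reduction factor. For $q=1$, these two assertions imply (a) and (b) below, which are incompatible however the coefficient and the variance are estimated.

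**Proposition 1.** *Let $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_4\}$ be the standard basis of $\mathbb R^4$. Let $q=1$, $g=0$, $\sigma^2=\Sigma=1$ and $\delta\le1/200$. Take $S$ sufficiently large and $\lambda=S^{-4}$. There is no learner with a statistic $\bar\nu\ge0$ of its first four rounds such that both of the following hold for all $\|\theta^\star\|\le S$ and $0\le\rho<1$:*

*(a) For each $t\in\{2,3,4,5\}$, with probability at least $1-2\delta$,*
$$r_t\le2(\sigma_t\alpha_t+\lambda^{1/2}S)\|x_t\|_{\overline V_t^{-1}},$$
*where $\sigma_2=\sigma_3=\sigma_4=1$ and $\sigma_5^2=\min(1,\bar\nu)$.*

*(b) $\mathbb E[\bar\nu]\le C(1-\rho^2)$, with $C$ finite and independent of $\theta^\star$ and $\rho$.*

Condition (a) forces four different actions, while one sample per action cannot reveal the noise level. To retain (b), some rounds must be exempt from (a). We do not claim that our set of replay rounds is the smallest possible.

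**Confidence width:** VDSL's Theorem 4 has $l$ where (4) and their own Theorem 2 have $2l$. The factor two is needed. For OFUL with $\mathcal X=\{\mathbf e_1,-0.9\mathbf e_1\}$ and $\theta^\star=-S\mathbf e_1$, we have $r_1=1.9S$ and $l=S$, however small $\sigma$ is. Our action rule uses the full width $\sigma_th+l$, as their proof of Theorem 4 does. Our $\alpha_t$ equals theirs for $d\ge2$, and the maximum makes it follow from (6) below when $d=1$.

**Expected regret:** VDSL compare $\mathbb E[r_t]$ with the usual bound $2(\sigma h_t+l_t)$, which they treat as deterministic. Their factor is the one in (5). The unreduced $l$-term also appears in their proof, where it is absorbed into $\widetilde O$. We display it, and we include the contribution $2\delta\Delta$ of the failure event, which their calculation omits.

**Scope:** VDSL do not specify where the extra IS and MF samples are drawn. We draw them at the played action, which reproduces their covariances but makes the sampling ratios integers. Replays require the fixed action set of their problem setting, so we do not cover the contextual extension sketched in their appendix.

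## 6 Conclusion

Sparse replays separate the observations into contrasts, which determine the control variate coefficient, and sums, which determine the reward estimate. Their independence gives the reduction factor $(1-\rho_e^2)^{1/2}$ for any AFC algorithm without reopening its analysis. The argument relies on Gaussian noise and on being able to repeat an action. Finding an equally short proof without these assumptions is a natural next step.

## A Supplementary material

Sections A.1 and A.2 contain the whole proof of the regret bounds. Section A.3 is independent of them.

### A.1 Proofs related to auxiliary feedback

**Proof of Lemma 1.** Put $\beta^\star=\Sigma^{-1}\gamma$ and $\tau^2=(1-\rho^2)\sigma^2$, so that
$$v(b)=\tau^2+\|\Sigma^{1/2}(b-\beta^\star)\|^2.$$
Whatever actions are played, the rows of $(Y,W)$ are i.i.d. copies of $(\varepsilon_1,\varepsilon^w_1)$. We may therefore write $W=G\Sigma^{1/2}$ and $Y=W\beta^\star+\tau\eta$, where all entries of $G$ and $\eta$ are independent standard Gaussians.

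Given $G$, the projections of $\eta$ onto the column space of $G$ and onto its orthogonal complement are independent. The first has coordinates $\zeta=(G^\top G)^{-1/2}G^\top\eta\sim\mathcal N(0,I_q)$. The second has squared length $(n-q)Q\sim\chi^2_{n-q}$. Thus $G,\zeta,Q$ are independent, and substitution in (1) gives
$$s_t^2=\tau^2Q,\qquad v(\hat\beta_t)=\tau^2\big(1+\zeta^\top(G^\top G)^{-1}\zeta\big).$$

Write the quadratic form as $A/B$, with $A=\|\zeta\|^2$. By rotation invariance of $G$, the law of $B$ given $\zeta$ is that of $1/[(G^\top G)^{-1}]_{11}$. This is the squared distance of the first column of $G$ from the span of the other $q-1$ columns, so its law is $\chi^2_{n-q+1}$. Hence $A,B,Q$ are as in the definition of $c_n$, which gives the probability claim. The formula for $\mathbb E[\bar\nu_t]$ follows from $\mathbb E[Q]=1$.

As $n\to\infty$, we have $\varphi_n\to1$, while $A/B\to0$ and $Q\to1$ in probability. Thus $c_n\to1$. Since $n-q\ge2$, Chernoff's bound gives
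$$\mathbb P(Q\le x)\le\big(x\exp(1-x)\big)^{(n-q)/2}\le3x\qquad(0<x\le1),$$
and the bound $3x$ is trivial for $x>1$. Conditioning on $A,B$ and using $\mathbb E[1+A/B]=\varphi_n$, we get $\mathbb P(1+A/B>c\varphi_nQ)\le3/c$. Hence $c_n\le3/\delta$. ∎

**Proof of Lemma 2.** Let $N_s$ be the vector of all noise drawn in round $s$, including that of any extra samples. Then $D$ consists of the contrasts of $(N_s)_{s<t'}$. It determines $Y$ and $W$, and hence $b_t$.

Keep the block sums of $N$, replace $D$ by an independent copy, and invert the orthogonal transformation of Section 3.1. Call the result $\tilde N$. Since the block sums are independent of $D$, the sequence $\tilde N$ has the same law as $N$ and is independent of $D$.

Let $\mathcal F_s$ be generated by $D,\tilde N_1,\dots,\tilde N_s$. On a completed block, $N$ can be recovered from $D$ and the block sum of $\tilde N$. The action $x_s$ depends only on earlier blocks, so it is $\mathcal F_{s-1}$-measurable. This proves claim 1.

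Compute $(\tilde\varepsilon_s,\tilde u_s)$ from $\tilde N_s$ by the linear map that gives $(\varepsilon_s,u_s)$ from $N_s$, and set $\xi_s=\tilde\varepsilon_s-\tilde u_sb_t$. Claim 2 holds because $\tilde N_s$ is independent of $\mathcal F_{s-1}$. Claim 3 holds because $N$ and $\tilde N$ have the same block sums. ∎

**Proof of Lemma 3.** If $a=1$, apply Lemma 1 with $u_s$ in place of $\varepsilon_s^w$. Its covariance is invertible, since $u_s$ is an invertible rescaling of $\varepsilon^w_s$ plus an independent vector.

For MF with equal $k_i$, both factors in (3) equal $a$. Therefore
$$v(b)=(1-a)\sigma^2+a\,v_0(b),\qquad v_0(b)=\operatorname{Var}(\varepsilon_s-\varepsilon_s^wb).$$
Here $W$ holds the contrasts of $\varepsilon^w$, so Lemma 1 applies to $v_0$. As $c_n\ge1$, it gives the probability claim. Also $\min v=(1-a)\sigma^2+a\tau^2\ge\tau^2$, so
$$\frac{\mathbb E[\bar\nu_t]}{c_n}=\min v+\frac{aq\,\tau^2}{n-q-1}\le\Big(1+\frac{aq}{n-q-1}\Big)\min v.\qquad∎$$

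### A.2 Proofs related to regret analysis

**Proof of Theorem 2.** Condition on $D$. By Lemma 2, the rewards $f(x_s)+\xi_s$ meet the hypothesis of (ii), with the constant $v=v(b_t)$. By (i), they produce the same $f^{\mathfrak A}$, $h$ and $l$ as the hybrid rewards. Averaging over $D$, with probability at least $1-\delta$,
$$|f^{\mathfrak A}(x,\mathcal O_{t'})-f(x)|\le\sqrt{v(b_t)}\,h(x,\mathcal O_{t'})+l(x,\mathcal O_{t'})\quad\text{for all }x.$$
By Lemma 3 and $v(0)=\sigma^2$, we also have $v(b_t)\le\sigma_t^2$ with probability at least $1-\delta$. When both events occur,
$$f(x^\star)\le U_{t'}(x^\star)\le U_{t'}(x_t)\le f(x_t)+2(\sigma_th_t+l_t).$$
This proves (4). On the remaining event $r_t\le\Delta$, so Cauchy–Schwarz gives
$$\mathbb E[r_t]\le2\big(\mathbb E[\bar\nu_t]\,\mathbb E[h_t^2]\big)^{1/2}+2\,\mathbb E[l_t]+2\delta\Delta.$$
Lemma 3 now yields the bound on $\mathbb E[\bar\nu_t]$ and (5), with
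$$C_t^2=c_n\,\frac{1+aq/(n-q-1)}{1+aq/(t-q-3)}.$$
In the $j$-th of the $q$ opening two-round blocks, $n-q-1=j$ and $t-q-3\le2j$. In all later blocks, $n-q-1>q$. In both cases the fraction is at most $2$. Finally, $n\to\infty$ as $t\to\infty$, so $C_t\to1$. ∎

**Proof of Theorem 1.** We check that OFUL is AFC. Condition (i) is immediate. Theorem 2 of Abbasi-Yadkori et al. (2011) states the following. For predictable actions, adapted conditionally $R$-sub-Gaussian noise and $\|\theta^\star\|\le S$, with probability at least $1-\delta$ the ridge estimate satisfies
$$\|\hat\theta_t-\theta^\star\|_{\overline V_t}\le R\sqrt{\log\big(\det\overline V_t/\lambda^d\big)+2\log(1/\delta)}+\lambda^{1/2}S\quad\text{for all }t.\tag{6}$$
Since $\det\overline V_t\le(\lambda+tL^2)^d$, the square root is at most $\alpha_t$. Taking $R=\sqrt v$ and applying Cauchy–Schwarz gives (ii), with
$$h=\alpha_t\|x\|_{\overline V_t^{-1}},\qquad l=\lambda^{1/2}S\|x\|_{\overline V_t^{-1}}.$$
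Apply Theorem 2 with $e=\mathrm{KF}$, using $\alpha_{t'}\le\alpha_t$ and $\mathbb E[l_t]\le(\mathbb E[l_t^2])^{1/2}$. ∎

### A.3 Proof of Proposition 1

Generate in advance the first observation of each action:
$$\mathbf y=\theta^\star+\rho\,\mathbf w+\sqrt{1-\rho^2}\,\eta,$$
where $\mathbf w$ and $\eta$ are independent $\mathcal N(0,I_4)$ vectors. Let $E$ be the event that the first four actions are distinct. The event $E$, and the values of $\bar\nu$ and $x_5$ on it, are determined by $(\mathbf y,\mathbf w)$ and the learner's random seed, if any. Let $\psi(\mathbf y,\mathbf w)$ be the average of $\bar\nu\mathbf 1_E$ over the seed. The function $\psi$ does not depend on $\theta^\star$ or $\rho$.

*Step 1: (b) forces the variance bound to vanish.* Let $K=\{\|\mathbf y\|\le S/3,\ \|\mathbf w\|\le S/3\}$. Draw $\theta^\star$ uniformly from the ball of radius $S$, whose volume we call $M$. If $p$ is the standard Gaussian density on $\mathbb R^4$, the density of $(\mathbf y,\mathbf w)$ at a point of $K$ is
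$$\frac{p(\mathbf w)}M\,\mathbb P_\eta\Big(\big\|\mathbf y-\rho\mathbf w-\sqrt{1-\rho^2}\,\eta\big\|\le S\Big)\ge\frac{p(\mathbf w)}M\,\mathbb P(\|\eta\|\le S/3)\ge\kappa,$$
where $\kappa>0$ does not depend on $\rho$. By (b), $\kappa\int_K\psi\le C(1-\rho^2)$. Letting $\rho\to1$ shows that $\psi=0$ almost everywhere on $K$.

From now on, take $\rho=0$ and $\theta^\star=\mathbf e_j$ with $j\in\{1,2\}$. The pair $(\mathbf y,\mathbf w)$ has a density, so $\bar\nu=0$ almost surely on $E\cap K$.

*Step 2: (a) forces distinct actions.* For $t\in\{2,3,4\}$ and $i\le4$, consider the event that round $t$ repeats an earlier action while $\mathbf e_i$ is still unplayed. Its probability does not change if we replace $\theta^\star_i$ by $S/2$.

In the modified instance, this event implies $r_t\ge S/2-1$. It also implies $\|x_t\|_{\overline V_t^{-1}}\le1$, so the bound in (a) is at most $2(\alpha_t+1/S)=O(\sqrt{\log S})$. For large $S$ the bound is violated, so the event has probability at most $2\delta$. A union bound over the twelve pairs $(t,i)$ gives $\mathbb P(E^c)\le24\delta$.

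*Step 3: contradiction.* For large $S$, we have $\mathbb P(K^c)\le0.07$. On $E\cap K$, the bound in (a) for round five is at most $2/S<1$, and only $x_5=\mathbf e_j$ meets it. Hence
$$\mathbb P\big(E\cap\{x_5=\mathbf e_j\}\big)\ge1-26\delta-0.07\ge0.8.$$
The event $E\cap\{x_5=\mathbf e_1\}$ thus has probability at least $0.8$ when $j=1$ and at most $0.2$ when $j=2$. But the total variation distance between the two laws of $(\mathbf y,\mathbf w)$ is
$$\mathbb P\big(|\mathcal N(0,1)|\le1/\sqrt2\big)\le1/\sqrt\pi<0.6,$$
a contradiction. ∎
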